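\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{Newsvendor under Ambiguity and Misspecification:\\ A Tangent-Line Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} A newsvendor has estimates of the mean and variance of a non-negative demand but does not fully trust them. She evaluates an order against every demand distribution, discounting each by a penalty proportional to its quadratic optimal-transport cost to the mean-variance ambiguity set. \citet{liu2026} found her optimal order in closed form by solving a moment problem for every order quantity and then maximizing the result.

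\smallskip
\noindent\textbf{Methodology/results:} We give a short, self-contained proof of their theorem, covering all parameter regimes and the monotonicity in the penalty weight. The penalty acts on demand through one convex function. Replacing this function by a single tangent line reduces optimality to Scarf's inequality, which follows from a difference of two squares. We also show that the optimal order is unique. The same proof applies to any transport cost that is a convex, continuously differentiable function of distance with zero value and slope at the origin.

\smallskip
\noindent\textbf{Managerial implications:} When the profit margin reaches Scarf's threshold, the misspecification-averse order is the height of this tangent line at Scarf's order. The two ordering regimes correspond to the line touching the quadratic part or the linear part of the function.
\end{abstract}

\section{Introduction}

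The newsvendor must commit to inventory before seeing demand, often with little knowledge of its distribution. If she knows only the mean and variance, the rule of \citet{scarf1958} gives the order with the best worst-case expected profit. This protects her against \textit{ambiguity} about the shape of the distribution. It leaves her exposed to \textit{misspecification} of the two moments themselves.

\citet{liu2026} address the second risk by admitting all demand distributions and penalizing each by its optimal-transport cost to Scarf's ambiguity set. Their main result, Theorem~2 of their paper, is an explicit optimal order quantity. The formula is nearly as simple as Scarf's, but its derivation is much longer, because the penalty turns the profit into a function of demand that is neither convex nor concave.

We observe that this function is the ordinary newsvendor profit composed with an increasing \textit{convex} function $\varphi$. A tangent to $\varphi$ therefore bounds the profit from below, and for an affine function of demand we are back in Scarf's setting. The question is where to draw the tangent. Scarf's worst-case distribution has two atoms, and at the upper atom the stock sells out, so only the lower atom affects revenue. We draw the tangent there and show that nothing is lost.

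\subsection{Summary of Main Contributions}

\noindent\textbf{A short proof of the ordering rule.}
We prove Theorem~2 of \citet{liu2026} in full, together with the optimal value and the uniqueness of the optimal order (Theorem~\ref{thm:main}). Optimality follows from one upper bound and one lower bound. Both non-degenerate regimes are handled at once, and they separate only when the formula for $\varphi$ is substituted at the end. The proof invokes no result from their paper or from the other works cited.

\medskip
\noindent\textbf{Other transport costs.}
The two bounds do not use the quadratic form of the transport cost. They also give the optimal order for continuously differentiable convex costs with zero value and slope at the origin, including $|u-v|^k$ for every $k>1$ (Theorem~\ref{thm:convex}).

\subsection{Related Works}

\noindent\textbf{Newsvendor with moment information.}
The two-point distributions and the quadratic bound on leftover stock used below go back to \citet{scarf1958}. \citet{gallego1993} gave a short proof of Scarf's rule by the Cauchy--Schwarz inequality. More recently, \citet{li2025} extended the rule to coherent distortion risk measures. \citet{li2026} studied distorted utilities under moment constraints, obtaining global solutions for convex piecewise-linear losses and necessary conditions for general utilities. The loss that arises here is neither convex nor piecewise linear.

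\medskip
\noindent\textbf{Misspecification and optimal transport.}
The model is that of \citet{liu2026}, who build on the decision criterion of \citet{cerreia2025}. Moving a transport penalty inside the expectation is a standard device; see \citet{gao2023} and \citet{zhang2025}. The function $\varphi$ that results is a Moreau envelope \citep{moreau1965}, and it is the familiar loss of \citet{huber1964} up to scaling.

\subsection{Research Gaps}

The only earlier proof that we know of is the original one, which has three stages. It first computes the transformed profit from an interchangeability principle and a case analysis (their Lemmas~EC.3 and~EC.4 and Theorem~1). It then solves the inner moment problem at every order quantity, by constructing and checking primal and dual solutions in three scenarios (their Proposition~1). Finally, it maximizes the resulting piecewise expression in three ranges of the penalty weight.

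Here the first stage becomes an exchange of two minima, and the tangent line replaces the other two stages. The objective is evaluated exactly at only one order quantity. \citet{liu2026} do record the optimal value and the role of Scarf's two atoms, as consequences of their theorem (in the proof of their Theorem~3 and in their Section~EC.4). We take those atoms as the starting point. Our contribution is the tangent-line reduction that makes this possible.

\subsection{Notation}

We write $\cP$ for the set of probability distributions on $\R_+=[0,\infty)$, $\delta_v$ for the unit mass at $v$, and $x^+=\max\{x,0\}$. Random variables carry a tilde. Monotonicity is meant weakly, and $1/0=\infty$.

\section{Model}\label{sec:model}

Let the unit price $p$ and the unit cost $c$ satisfy $0<c<p$, and let $\kappa=(p-c)/p$ be the profit margin. An order $q\ge0$ facing demand $v\ge0$ earns
\[
\pi(q,v)=p\min\{q,v\}-cq=p\big(\kappa q-(q-v)^+\big).
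\]
Given $\mu>0$ and $\sigma\ge0$, the ambiguity set $\cA$ consists of all $G\in\cP$ with mean $\mu$ and variance $\sigma^2$. For $F\in\cP$, let $d(F,\cA)$ be the infimum of $\E[(\tilde u-\tilde v)^2]$ over all random pairs such that $\tilde u$ has distribution $F$ and $\tilde v$ has a distribution in $\cA$. For a penalty weight $\alpha\in[0,\infty)$, the newsvendor solves
\begin{equation}\label{prob:mis}\tag{\textsc{Misspecification}}
\max_{q\ge0}\;L(q),\qquad
L(q)=\inf_{F\in\cP}\big\{\E_F[\pi(q,\tilde u)]+\alpha\, d(F,\cA)\big\},
\end{equation}
where the penalty is dropped if $\alpha=0$. A smaller $\alpha$ expresses less trust in $\cA$.

We will use one family of distributions. For $t\in(0,1)$, let
\[
G_t=t\,\delta_{a_t}+(1-t)\,\delta_{b_t},\qquad
a_t=\mu-\sigma\sqrt{\frac{1-t}{t}},\qquad
b_t=\mu+\sigma\sqrt{\frac{t}{1-t}}.
\]
Each $G_t$ has mean $\mu$ and variance $\sigma^2$. It therefore belongs to $\cA$ exactly when $a_t\ge0$, that is, when $t\ge\kappa_0:=\sigma^2/(\mu^2+\sigma^2)$. We abbreviate $a=a_\kappa$ and $b=b_\kappa$. With $f(x)=\frac{1-2x}{2\sqrt{x(1-x)}}$, we have
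\begin{equation}\label{eq:ab}
\begin{gathered}
m:=\frac{a+b}{2}=\mu+\sigma f(1-\kappa),\qquad
r:=\frac{b-a}{2}=\frac{\sigma}{2\sqrt{\kappa(1-\kappa)}},\\[1mm]
ab=\mu^2-\sigma^2+2\mu\sigma f(1-\kappa).
\end{gathered}
\end{equation}
When $\kappa\ge\kappa_0$, the midpoint $m$ is Scarf's order quantity.

\section{Decision Criterion via a Convex Transform}

For $\alpha>0$ and $v\ge0$, define
\begin{equation}\label{eq:phi}
\varphi(v)=\min_{u\ge0}\Big\{u+\frac{\alpha}{p}(u-v)^2\Big\}
=\begin{cases}
\dfrac{\alpha}{p}\,v^2 & \text{if } v\le\dfrac{p}{2\alpha},\\[3mm]
v-\dfrac{p}{4\alpha} & \text{if } v\ge\dfrac{p}{2\alpha}.
\end{cases}
\end{equation}
The second equality holds because the quadratic in $u$ is minimized over $\R_+$ at $u=(v-\frac{p}{2\alpha})^+$. Since $\varphi'(v)=\min\{2\alpha v/p,1\}$, the function $\varphi$ is increasing, convex, and differentiable, with $\varphi(0)=\varphi'(0)=0$. The penalty has the same effect as replacing demand $v$ by $\varphi(v)$.

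\begin{lemma}[\textsc{Convex Transform}]\label{lem:transform}
For $\alpha>0$ and $q\ge0$,
\[
L(q)=\inf_{G\in\cA}\;\E_G\big[\pi(q,\varphi(\tilde v))\big].
\]
\end{lemma}

This is an equivalent form of Theorem~1 of \citet{liu2026}, and we prove it directly in the E-Companion. Their transform depends on $q$: it equals $\varphi$ when $q\ge p/(4\alpha)$ and equals $\alpha v^2/p$ otherwise. In the latter case the two transforms differ only where both exceed $q$, so they give the same profit. Having one function for all $q$ lets us choose the tangent before choosing the order.

\section{Optimal Solution}

\subsection{Analytical Solution}

Formula~\eqref{eq:main} and its monotonicity in $\alpha$ are the content of Theorem~2 of \citet{liu2026}.

\begin{theorem}[\textsc{Optimal Solution}]\label{thm:main}
Let $0<c<p$, $\mu>0$, $\sigma\ge0$, and $0\le\alpha<\infty$. Then \ref{prob:mis} has the unique optimal order quantity
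\begin{equation}\label{eq:main}
q^\star_\alpha=
\begin{cases}
\mu+\sigma f(1-\kappa)-\dfrac{p}{4\alpha}
 & \text{if } \kappa\ge\kappa_0 \text{ and } \alpha\ge\dfrac{p}{2a},\\[3mm]
\big(\mu^2-\sigma^2+2\mu\sigma f(1-\kappa)\big)\dfrac{\alpha}{p}
 & \text{if } \kappa\ge\kappa_0 \text{ and } \alpha<\dfrac{p}{2a},\\[3mm]
0 & \text{if } \kappa<\kappa_0,
\end{cases}
\end{equation}
where $\kappa_0=\sigma^2/(\mu^2+\sigma^2)$ and $a=\mu-\sigma\sqrt{(1-\kappa)/\kappa}$. This quantity increases with $\alpha$. If $\alpha>0$ and $\kappa\ge\kappa_0$, then
\begin{equation}\label{eq:tangent}
q^\star_\alpha=\varphi(a)+\varphi'(a)(m-a)
\qquad\text{and}\qquad
L(q^\star_\alpha)=p\kappa\,\varphi(a).
\end{equation}
Otherwise the optimal value is zero.
\end{theorem}

The proof in the E-Companion matches two bounds. Under $G_\kappa$, no order has a transformed expected profit above $p\kappa\varphi(a)$. Conversely, the order in \eqref{eq:tangent} earns at least this much under every $G\in\cA$, even after $\varphi$ is lowered to its tangent at $a$.

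\subsection{Implications}

Suppose that $\alpha>0$ and $\kappa\ge\kappa_0$. By \eqref{eq:tangent}, the optimal order is the tangent to $\varphi$ at $a$, evaluated at Scarf's order $m$. If $a$ lies on the linear part of $\varphi$, the tangent has slope one and Scarf's order is lowered by $p/(4\alpha)$. If $a$ lies on the quadratic part, the order is $\alpha ab/p$. Thus the two non-degenerate lines of \eqref{eq:main} come from the \textit{midpoint} and the \textit{product} of the same two atoms.

\section{Extension}

Replace $(\tilde u-\tilde v)^2$ in the definition of $d(F,\cA)$ by $\psi(|\tilde u-\tilde v|)$. For the following class of costs, only the function $\varphi$ changes.

\begin{theorem}[\textsc{Optimal Solution: Convex Transport Cost}]\label{thm:convex}
Let $0<c<p$, $\mu>0$, $\sigma\ge0$, and $0<\alpha<\infty$. Let $\psi:\R_+\to\R_+$ be convex and continuously differentiable with $\psi(0)=\psi'(0)=0$, and put
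\[
\varphi(v)=\int_0^v\min\Big\{\frac{\alpha}{p}\psi'(x),\,1\Big\}\,{\rm d}x.
\]
Under the transport cost $\psi(|u-v|)$, the optimal order is unique and increases with $\alpha$. The optimal order and value are given by \eqref{eq:tangent} if $\kappa\ge\kappa_0$, and both are zero otherwise.
\end{theorem}

For example, take $\psi(x)=x^k$ with $k>1$, and let $h=(p/(k\alpha))^{1/(k-1)}$. The optimal order is $m-(1-1/k)h$ if $a\ge h$, it is $\frac{\alpha}{p}a^{k-1}(a+kr)$ if $0\le a<h$, and it is zero if $a<0$.

\section{Conclusion}

The ordering rule of \citet{liu2026} follows from Scarf's two-point bound and the convexity of one function. The moments and the profit margin determine where the tangent is drawn, and the transport penalty determines the function to which it is drawn. Their statistical guarantee and their multi-product model are separate results that we have not treated here.

\begin{thebibliography}{99}

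\bibitem[Cerreia-Vioglio et~al.(2025)]{cerreia2025}
Cerreia-Vioglio, Simone, Lars Peter Hansen, Fabio Maccheroni, Massimo Marinacci. 2025. Making decisions under model misspecification. \textit{Review of Economic Studies}.

\bibitem[Gallego and Moon(1993)]{gallego1993}
Gallego, Guillermo, Ilkyeong Moon. 1993. The distribution free newsboy problem: Review and extensions. \textit{Journal of the Operational Research Society} \textbf{44}(8) 825--834.

\bibitem[Gao and Kleywegt(2023)]{gao2023}
Gao, Rui, Anton Kleywegt. 2023. Distributionally robust stochastic optimization with Wasserstein distance. \textit{Mathematics of Operations Research} \textbf{48}(2) 603--655.

\bibitem[Huber(1964)]{huber1964}
Huber, Peter J. 1964. Robust estimation of a location parameter. \textit{Annals of Mathematical Statistics} \textbf{35}(1) 73--101.

\bibitem[Li et~al.(2025)]{li2025}
Li, Jonathan Yu-Meng, Tiantian Mao, Reza Valimoradi. 2025. Reconciling risk-aversion paradoxes in the distribution-free newsvendor problem: Scarf's rule meets dual utility. arXiv:2507.10735.

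\bibitem[Li et~al.(2026)]{li2026}
Li, Zehao, Yijie Peng, Hui Shao, Chung-Piaw Teo. 2026. The geometry of worst-case distributions: Distorted utilities under moment ambiguity. arXiv:2606.24294.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, Feng, Zhi Chen, Ruodu Wang, Shuming Wang. 2026. Newsvendor under ambiguity and misspecification. \textit{Manufacturing \& Service Operations Management}, doi:10.1287/msom.2025.0197. First posted in May 2024 as arXiv:2405.07008.

\bibitem[Moreau(1965)]{moreau1965}
Moreau, Jean-Jacques. 1965. Proximit\'e et dualit\'e dans un espace hilbertien. \textit{Bulletin de la Soci\'et\'e Math\'ematique de France} \textbf{93} 273--299.

\bibitem[Scarf(1958)]{scarf1958}
Scarf, Herbert. 1958. A min-max solution of an inventory problem. \textit{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 201--209.

\bibitem[Zhang et~al.(2025)]{zhang2025}
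Zhang, Luhao, Jincheng Yang, Rui Gao. 2025. A short and general duality proof for Wasserstein distributionally robust optimization. \textit{Operations Research} \textbf{73}(4) 2146--2155.

\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHsection}{EC.\arabic{section}}
\renewcommand{\theHequation}{EC.\arabic{equation}}

\begin{center}
{\Large\bfseries E-Companion}
\end{center}

\section{Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:transform}.}
By definition, $L(q)$ is the infimum of $\E[\pi(q,\tilde u)+\alpha(\tilde u-\tilde v)^2]$ over non-negative random pairs such that the distribution of $\tilde v$ lies in $\cA$. For all $u,v\ge0$,
\[
\pi(q,u)+\alpha(u-v)^2
=p\min\Big\{q+\frac{\alpha}{p}(u-v)^2,\;u+\frac{\alpha}{p}(u-v)^2\Big\}-cq
\;\ge\;\pi(q,\varphi(v)).
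\]
Equality holds at $u=v$ if $\varphi(v)\ge q$, and at the minimizer $u=(v-\frac{p}{2\alpha})^+$ in \eqref{eq:phi} otherwise. This choice of $u$ is a Borel function of $v$, so taking expectations proves the claim.
\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
If $\alpha=0$, the worst distribution is $\delta_0$ and $L(q)=-cq$. The unique maximizer is then $0$, in agreement with \eqref{eq:main}. From now on, let $\alpha>0$.

\medskip
\textit{Step 1: Upper bound.}
Let $t\in(0,1)$ with $t\ge\kappa_0$, and take $G=G_t$ in Lemma~\ref{lem:transform}. Sales are at most $\varphi(a_t)$ at the lower atom and at most $q$ at the upper atom. Since $c=p(1-\kappa)$,
\begin{equation}\label{eq:upper}
L(q)\le p\big(t\,\varphi(a_t)+(\kappa-t)\,q\big)\qquad\text{for all } q\ge0.
\end{equation}
If $\kappa<\kappa_0$, choose $t=\kappa_0$, for which $a_t=0$. Then $L(q)<0=L(0)$ for all $q>0$, which settles this case. From now on, let $\kappa\ge\kappa_0$. Choosing $t=\kappa$ gives $L(q)\le p\kappa\varphi(a)$ for all $q\ge0$.

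\medskip
\textit{Step 2: Lower bound.}
Every $G\in\cA$ satisfies Scarf's inequality
\begin{equation}\label{eq:scarf}
\E_G[(m-\tilde v)^+]\le\kappa r.
\end{equation}
Indeed, both sides vanish if $\sigma=0$. If $\sigma>0$, the identity $4r(m-v)=(b-v)^2-(a-v)^2$ gives $(m-v)^+\le(b-v)^2/(4r)$. This quadratic has the same expectation under $G$ as under $G_\kappa$, namely $\kappa(b-a)^2/(4r)=\kappa r$.

Now put $\bar q=\varphi(a)+\varphi'(a)\,r\ge0$, where $r=m-a$. Convexity gives $\varphi(v)\ge\varphi(a)+\varphi'(a)(v-a)$, that is, $\bar q-\varphi(v)\le\varphi'(a)(m-v)$. Since $\varphi'(a)\ge0$, inequality~\eqref{eq:scarf} yields, for every $G\in\cA$,
\[
\E_G\big[\pi(\bar q,\varphi(\tilde v))\big]
=p\Big(\kappa\bar q-\E_G\big[(\bar q-\varphi(\tilde v))^+\big]\Big)
\ge p\kappa\big(\bar q-\varphi'(a)\,r\big)
=p\kappa\,\varphi(a).
\]
By Lemma~\ref{lem:transform} and Step~1, the order $\bar q$ is optimal and its value is $p\kappa\varphi(a)$.

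\medskip
\textit{Step 3: Uniqueness.}
Let $q$ be any optimal order, and write $g(t)=t\varphi(a_t)$. Then $L(q)=p\,g(\kappa)$, so \eqref{eq:upper} reads
\[
g(t)-g(\kappa)\ge(t-\kappa)\,q.
\]
Since $t\,\frac{{\rm d}a_t}{{\rm d}t}=\frac{\sigma}{2\sqrt{t(1-t)}}$ equals $r$ at $t=\kappa$, we have $g'(\kappa)=\bar q$ (a right derivative if $\kappa=\kappa_0$). Letting $t\downarrow\kappa$ gives $q\le\bar q$. If $\kappa>\kappa_0$, letting $t\uparrow\kappa$ gives $q\ge\bar q$. If $\kappa=\kappa_0$, then $a=0$ and $\bar q=0\le q$. Hence $q=\bar q$.

\medskip
\textit{Step 4: Formula and monotonicity.}
Substituting \eqref{eq:phi} gives
\[
\bar q=a-\frac{p}{4\alpha}+r=m-\frac{p}{4\alpha}\quad\text{if } a\ge\frac{p}{2\alpha},
\qquad
\bar q=\frac{\alpha}{p}(a^2+2ar)=\frac{\alpha}{p}\,ab\quad\text{if } a<\frac{p}{2\alpha}.
\]
By \eqref{eq:ab}, these are the first two lines of \eqref{eq:main}. Finally, $\varphi(a)$ and $\varphi'(a)$ are non-negative and increase with $\alpha$, while $a$ and $r\ge0$ do not depend on $\alpha$. Together with $q^\star_0=0$, this shows that $q^\star_\alpha$ increases with $\alpha$.
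\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:convex}.}
Consider minimizing $u+\frac{\alpha}{p}\psi(|u-v|)$ over $u\ge0$. Any $u>v$ is worse than $u=v$. For $u=v-w$ with $0\le w\le v$, the objective equals
\[
\int_0^w\frac{\alpha}{p}\psi'(x)\,{\rm d}x+\int_w^v1\,{\rm d}x\;\ge\;\varphi(v).
\]
Since $\psi'$ is increasing, equality holds at $w=\min\{v,h\}$, where $h=\inf\{x\ge0:\alpha\psi'(x)\ge p\}$ and $\inf\emptyset=\infty$. The minimum is therefore $\varphi(v)$, attained at $u=(v-h)^+$, and the proof of Lemma~\ref{lem:transform} applies with this cost and this minimizer.

The function $\varphi$ is increasing, convex, and differentiable, with $\varphi(0)=\varphi'(0)=0$. Steps~1--3 above use no other property of $\varphi$, so they give the optimal order, its value, and its uniqueness. Monotonicity follows because $\varphi(a)$ and $\varphi'(a)$ again increase with $\alpha$.
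\hfill$\square$

\end{document}
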